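# Halting on the Causal Rung: Optimal Margins for Invariance-Gated Staircases

Claude

*Autonomous unpublished manuscript*

*"Since all models are wrong the scientist must be alert to what is importantly wrong."* — George E. P. Box

**Abstract.** The main theorem of Fokoué (2026) asserts that, under a Richness condition, a staircase gated by residual invariance halts on the lowest rung containing the causal mechanism. Its proof also uses an invariance margin, and we show that Richness cannot replace this margin for any procedure. We then determine how small the margin may be. A new gate gives a finite-sample halting theorem for general hypothesis classes and infinitely many rungs. With a mean-square margin, three observations per environment suffice. For linear models the gate is minimax optimal, up to logarithms, jointly in the dimension, the number of environments and the sample size per environment. The optimal margin can be polynomially smaller than the estimation error of the regression being tested. Under a standard lattice assumption, that last gain is unavailable in polynomial time.

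## 1 Introduction

An invariance-gated staircase climbs nested classes $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ until the residuals look alike in all environments. It should stop at $k^\dagger$, the lowest rung containing the mechanism. Fokoué (2026) states such a guarantee for $K+1$ rungs and $m$ environments whose sample sizes, of order at least $n$, all diverge. His argument compares Kolmogorov–Smirnov (KS) distances with a threshold of order $\sqrt{\log(mK/\delta)/n}$, and needs every lower rung to violate invariance by more than that.

The published statement omits this margin and is false without it, so we strengthen the statement with the margin restored. The threshold also ignores the fact that residuals are fitted. With $d$ coefficients and a total sample of order $N=mn$, the direct repair adds the estimation error $\sqrt{d/N}$. We show that this can be far too much. Up to logarithms, the smallest usable margins are the following.

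| Margin | Minimax order |
|---|---|
| Worst environment (Fokoué's KS margin) | $n^{-1/2}+\min\{(d/N)^{1/2},\ d^{3/4}N^{-1/4}n^{-1/2}\}$ |
| Root mean square over environments | $m^{1/4}N^{-1/2}+(d/N)^{1/2}\big((d+m)/N\big)^{1/4}$ |

There are five contributions. First, we show that Richness alone does not identify $k^\dagger$ (Section 5). Second, we prove a halting theorem that needs neither finitely many rungs nor diverging environment sizes, and whose confidence statement is unconditional (Section 6). Third, we attain the tabulated rates for linear models (Section 7). Fourth, we prove matching lower bounds (Section 8). Fifth, we show that polynomial time essentially forces the second term back up to $\sqrt{d/N}$, assuming continuous learning with errors is hard (Section 9).

## 2 The Staircase Framework

Each rung $\mathcal H_k$ offers finitely many subclasses, called *models*. List them as $\mathcal G_1,\mathcal G_2,\dots$ in order of rung. Offering only $\mathcal H_k$ itself gives Fokoué's setting. Offering several predictor subsets lets the learner discard a confounded variable that entered on an earlier rung.

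**Algorithm 1 (Gated ascent).** For $j=1,2,\dots$:

1. On training data, fit $\mathcal G_j$ and list plausible corrections to the fit.
2. On test data, compute the statistic $I_j$ of Definition 4.5.
3. If $I_j\le\tau_j$, the model *passes*: halt and return its rung $\hat k$.

We do not also require a small risk drop at the halting rung. The drop at $k^\dagger$ is the gain from reaching the mechanism, and it need not be small.

## 3 Related Work

**Invariant prediction.** Confidence sets made of accepted models are due to Peters et al. (2016). Heinze-Deml et al. (2018) and Martinet et al. (2022) compare residual distributions across environments. Fan et al. (2024) and Zhang et al. (2026) give finite-sample recovery results based on moment invariance. Patel (2026) proves recovery when a kernel margin exceeds the error of estimating conditional mean embeddings. These criteria differ from the KS margin, so the rates are not directly comparable. We know of no earlier minimax rate for halting under a residual KS margin.

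**Residual empirical processes.** Mammen (1996) and Chen and Lockhart (2001) study fitted residuals in correctly specified linear models of growing dimension. Our treatment of the causal model rests on the same two ideas: a first-order expansion, and the small variance of local increments, which goes back to Bahadur (1966). Lower rungs need a different argument, because their residuals may be nonsmooth and may depend on the covariates.

**Testing many samples.** Our mean-square margin is the population form of the statistic of Kiefer (1959). The rate $m^{1/4}N^{-1/2}$ and the random-sign lower bound behind it are classical in signal detection (Baraud, 2002). What we add is their interaction with an unknown regression.

**Computational limits.** Gu et al. (2025) prove that searching for an invariant subset is NP-hard, and Zhou et al. (2026) study a computational gap for invariant subspaces. Our barrier arises with just two given models. It builds on Bruna et al. (2021). Converting their samples into periodic labels follows Song et al. (2021), and lowering the frequency through a secret of small effective dimension is in the spirit of Gupte et al. (2022).

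## 4 Setup and Core Definitions

There are $m\ge2$ environments, with laws $P_e$, expectations $E_e$ and mutually independent i.i.d. samples. From each we reserve two test folds of $n\ge1$ observations. The remaining observations, whose number may vary with $e$, are training data. Put $N=mn$.

Let $\bar P$ mix the $P_e$ in the training proportions. The *pooled fit* $\bar h_j$ is a fixed minimizer of squared error under $\bar P$ over $\mathcal G_j$. Write $\mathbf Eg=(E_eg)_{e\le m}$. On $\mathbb R^m$ use the norms
$$\|a\|_\infty=\max_e|a_e|,\qquad \|a\|_2=\Big(\frac1m\sum_ea_e^2\Big)^{1/2},$$
and fix $p\in\{2,\infty\}$. The Euclidean norm is $|\cdot|$. Unless stated otherwise, $c,C$ are universal positive constants that may change between lines.

**Assumption 4.1 (Invariant mechanism).** $Y=f(X)+\varepsilon$, where $\varepsilon$ has the same distribution function $F$ in every environment, with density $F'\le1$. The lowest rung containing $f$ is $k^\dagger$, and $f=\bar h_{j^\dagger}$ for a model $j^\dagger$ of that rung.

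**Assumption 4.2 (Independent smooth noise).** In every environment, $\varepsilon$ is independent of the covariates used by $\mathcal G_{j^\dagger}$. Also $|F'(s)-F'(t)|\le|s-t|^{1/2}$ for all $s,t$.

By Cauchy–Schwarz, both bounds on $F'$ hold if the noise has Fisher information at most one. A known bound on the Fisher information therefore suffices, after rescaling $Y$. The covariate mechanisms may change arbitrarily.

**Definition 4.3 (Margin).** Let $G_{j,e}(t)=P_e(Y-\bar h_j\le t)$, and put
$$J_j=\sup_t\min_{a\in\mathbb R}\big\|(G_{j,e}(t)-a)_e\big\|_p .$$
The margin $\Delta_p$ is the least $J_j$ among models on rungs below $k^\dagger$, or $\infty$ if there are none.

For $p=\infty$, $2J_j$ is the largest pairwise KS distance, the population value of Fokoué's statistic. Now fix $\delta\in(0,1)$, and set $\delta_j=\delta/(5j^2)$ and $\ell_j=\log(N/\delta_j)$.

**Definition 4.4 (Bracketing learner).** Let $1/N\le b_j\le\rho_j\le1$ and $D_j\ge1$ be given numbers. A bracketing learner uses the training data to produce a fit $\hat h_j$ and a list $\Lambda_j$ of at most $\exp(D_j)$ corrections with values in $[-\rho_j,\rho_j]$. All are functions of the covariates used by $\mathcal G_j$. With probability at least $1-\delta_j$:

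- **(L1)** There are $u^-,u^+\in\Lambda_j$ such that, for every $e$, with $P_e$-probability at least $1-b_j$,
$$u^-+\tfrac1N\le\bar h_j-\hat h_j\le u^+-\tfrac1N\qquad\text{and}\qquad|Y-\bar h_j|<N .$$
- **(L2)** $\|\mathbf Eu\|_p\le b_j$ for every $u\in\Lambda_j$.

Over any class, an estimator that converges to $\bar h_j$ in probability at a known rate gives a bracketing learner. Take the *two-point list* $\{-\rho_j,\rho_j\}$, with $b_j=\rho_j$ decreasing slowly enough. Longer lists allow $b_j\ll\rho_j$.

For a function $g(X,Y)$, let $A'_e$ and $A''_e$ be its sums over the two test folds of environment $e$. We estimate $\|\mathbf Eg\|_p$ by
$$Q_\infty(g)=\max_e\frac{|A'_e|}n,\qquad Q_2(g)=\Big(\frac1{mn^2}\sum_eA'_eA''_e\Big)_+^{1/2}.$$

**Definition 4.5 (Invariance statistic).** Let $\mathcal T=\{i/N:i\in\mathbb Z,\ |i|\le N^2\}$. Put $g_t=\mathbf 1\{Y-\hat h_j\le t\}$ and $g_{t,u}=\mathbf 1\{Y-\hat h_j-u\le t\}-g_t$. Then
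$$I_j=\max_{t\in\mathcal T}\ \max\Big\{\min_{a\in\mathcal T\cap[0,1]}Q_p(g_t-a),\ \max_{u\in\Lambda_j}Q_p(g_{t,u})\Big\}.$$

The first term tests the fitted residuals. The second asks whether a plausible correction would change their distribution. An increment $g_{t,u}$ is rarely nonzero under the causal model, so even an exponentially long list is statistically cheap to test.

## 5 What Richness Does and Does Not Give

Richness asks that every parent of $Y$ have different marginal laws in some two environments.

**Proposition 5.1.** *Two linear Gaussian causal models satisfy Assumptions 4.1 and 4.2 and Richness, generate the same data, and have different $k^\dagger$. At every sample size, any procedure errs with probability at least $1/2$ in one of them.*

*Proof.* In environment $e\in\{1,2\}$, let $X_1,X_2,-X_3$ be independent $\mathcal N(e,1)$ variables. Let $Y=X_1+X_2+X_3+\xi$, with $\xi$ an independent standard normal. Use the rungs $\{0\}$, $\operatorname{span}(X_1)$ and $\operatorname{span}(X_1,X_2,X_3)$. Every parent is directly perturbed, and $k^\dagger=2$.

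In both environments, $\varepsilon=X_2+X_3+\xi$ is $\mathcal N(0,3)$ and independent of $X_1$. So we may instead generate $X_1$, then $Y=X_1+\varepsilon$, and then $(X_2,X_3)$ from its conditional law. Now the only parent is $X_1$, it is directly perturbed, and $k^\dagger=1$. ∎

**Remark 5.2.** Direct perturbation does give a positive margin for almost all parameter values. Take a centered linear Gaussian causal model in which each parent's noise variance is a free parameter in each environment. For a predictor subset omitting the parent $X_i$, the difference between two environments' residual variances is a rational function of the parameters. It is not identically zero, as one sees by setting every coefficient except that of $X_i\to Y$ to zero. Hence it vanishes only on a null set.

## 6 Main Theorem

Define
$$\Psi_\infty(x)=\frac xn,\qquad \Psi_2(x)=\frac{x+\sqrt{mx}}N,\qquad 
\gamma_j^2=\begin{cases}\Psi_\infty(\log(m/\delta_j)),&p=\infty,\\ \Psi_2(\ell_j),&p=2.\end{cases}$$
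With $1/\infty=0$, the threshold is
$$\tau_j=C_0\big(\gamma_j+b_j+\rho_j^{3/2}+\zeta_j\big),\qquad 
\zeta_j=\ell_j^{1/p}\sqrt{\Psi_p(D_j+\ell_j)\big(\rho_j+\Psi_p(D_j+\ell_j)\big)}. \tag{1}$$
If this exceeds one, or no bracketing learner is available, set $\tau_j=1$ and let the model pass.

**Theorem 6.1 (Halting on the causal rung).** *There is a universal $C_0$ with the following property. Suppose Assumption 4.1 holds. If $b_{j^\dagger}<\rho_{j^\dagger}$, suppose Assumption 4.2 holds too. Then, with probability at least $1-\delta$:*

1. *model $j^\dagger$ passes, so $\hat k\le k^\dagger$;*
2. *every passing model satisfies $J_j\le7\tau_j$.*

*In particular, $\Pr[\hat k=k^\dagger]\ge1-\delta$ if $J_j>7\tau_j$ for all models on rungs below $k^\dagger$. With or without a margin, the passing models form a $(1-\delta)$-confidence set for the causal model.*

*Proof.* Both conclusions are trivial for a model with $\tau_j=1$, so consider only models with $\tau_j<1$. For these $\gamma_j\le1$. We drop the index $j$ when it is fixed. Say that $g$ is *estimated within* $\eta$ if
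$$Q_p(g)\le2\|\mathbf Eg\|_p+\eta\qquad\text{and}\qquad\|\mathbf Eg\|_p\le2Q_p(g)+\eta .$$

Given the training data, except with probability $\delta_j/3$,
$$\text{all the functions }g_t-a\text{ in Definition 4.5 are estimated within }C\gamma. \tag{2}$$
For $p=\infty$ this follows from the DKW inequality and a union bound over environments. For $p=2$ it follows from Proposition 6.2(b) below, with $x=C\ell$, and a union bound over $(t,a)$.

**Failure event $\mathcal F_1$ (a learner fails).** The probability that (L1) or (L2) fails for some $j$ is at most $\sum_j\delta_j<\delta/3$. From now on, condition on training data outside $\mathcal F_1$.

**Failure event $\mathcal F_2$ (the causal model is refused).** Take $j=j^\dagger$. We first show that, for all $t$ and all $u\in\Lambda\cup\{0\}$,
$$\big\|\big(P_e(Y-\hat h-u\le t)-F(t)\big)_e\big\|_p\le6b+2\rho^{3/2}. \tag{3}$$
Let $z$ be $\hat h-f$ clipped to $[-\rho,\rho]$. On the event in (L1), $z=\hat h-f$ and $-u^+\le z\le-u^-$. Hence $P_e(Y-\hat h-u\le t)$ is within $b$ of $P_e(\varepsilon\le t+z+u)$, and
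$$|E_ez|\le|E_eu^-|+|E_eu^+|+2b .$$
If $b=\rho$, then (3) follows from $|z+u|\le2\rho$ and $F'\le1$. Otherwise Assumption 4.2 gives $P_e(\varepsilon\le t+z+u)=E_eF(t+z+u)$ and
$$\big|E_eF(t+z+u)-F(t)-F'(t)E_e(z+u)\big|\le\tfrac23(2\rho)^{3/2}\le2\rho^{3/2}.$$
By (L2), $\|\mathbf E(z+u)\|_p\le5b$. This proves (3).

Each increment $g_{t,u}$ vanishes outside $W_t=\{|Y-\hat h-t|\le\rho\}$, and $P_e(W_t)\le4\rho+b\le5\rho$. Apply Proposition 6.2(a) or (c) with $v=5\rho$, $x=C(D+\ell)$ and $y=C\ell$. By (5), the counting condition in (c) holds for all $t\in\mathcal T$ at once, except with probability $\delta_j/3$. That condition does not involve $u$. A union bound over the at most $3N^2\exp(D)$ pairs $(t,u)$ now shows that every increment is estimated within $C\zeta$, except with a further probability $\delta_j/3$.

By (3), $\|\mathbf Eg_{t,u}\|_p\le12b+4\rho^{3/2}$. The same bound holds for $g_t-a$ when $a$ is the grid point nearest $F(t)$. Together with (2), this gives $I\le C(\gamma+b+\rho^{3/2}+\zeta)$. So $\Pr[\mathcal F_2]\le\delta_{j^\dagger}<\delta/3$ if $C_0$ is large enough.

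**Failure event $\mathcal F_3$ (a non-invariant model passes).** Fix any $j$. Choose $s$ attaining the supremum in $J$ to within $1/N$. If $|s|\ge N$, then (L1) gives $J\le b+1/N\le7\tau$.

Otherwise choose $t\in\mathcal T$ with $|t-s|\le1/N$. By (L1),
$$E_eg_t+E_eg_{t,u^-}-b\ \le\ G_e(s)\ \le\ E_eg_t+E_eg_{t,u^+}+b .$$
Therefore, for every $a$,
$$J\le\|\mathbf E(g_t-a)\|_p+\|\mathbf Eg_{t,u^-}\|_p+\|\mathbf Eg_{t,u^+}\|_p+2b. \tag{4}$$
These two increments do not depend on the test data, so no union bound over the list is needed. By Proposition 6.2(a) with $v=1$, or by (b), both are estimated within $C\gamma$, except with probability $2\delta_j/3$.

If this event and (2) hold and the model passes, then (4) gives $J\le3(2\tau+C\gamma)+2b\le7\tau$. Summing over $j$ gives $\Pr[\mathcal F_3]<\delta/3$. A union bound over the three failure events completes the proof. ∎

### 6.1 Finite-Sample Calibration of the Gate

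We use two classical bounds. By the DKW inequality, an empirical distribution function of $n$ observations has uniform error above $y$ with probability at most $2\exp(-2ny^2)$ (Massart, 1990).

By Bernstein's inequality, a sum of independent centered variables, bounded by $K$ and of total variance at most $V$, exceeds $y$ with probability at most $\exp(-y^2/(2V+2Ky/3))$. Thus its absolute value is at most $\sqrt{2Vx}+Kx$, except with probability $2\exp(-x)$. In particular, a sum $Z$ of independent indicators with mean at most $\mu$ satisfies
$$\Pr[Z>2\mu+2y]\le\exp(-y). \tag{5}$$

**Proposition 6.2.** *Let $g$ be a fixed function with values in $[-1,1]$. Suppose it vanishes outside a set $W$ with $P_e(W)\le v$ for all $e$. Let $x,y\ge1$.*

*(a) For $p=\infty$, $g$ is estimated within $C(\sqrt{vx/n}+x/n)$, except with probability $2m\exp(-x)$.*

*(b) For $p=2$, $g$ is estimated within $C\sqrt{\Psi_2(x)}$, except with probability $5\exp(-x)$.*

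*(c) For $p=2$, the following holds except with probability $5\exp(-x)$. If each environment has at most $2nv+2y$ points of its first test fold in $W$, then $g$ is estimated within $C\sqrt{y\,\Psi_2(x)(v+\Psi_2(x))}$.*

*Proof.* Part (a) is Bernstein's inequality in each environment.

For the rest, let $\theta=\mathbf Eg$, $\xi'=A'-n\theta$ and $\xi''=A''-n\theta$. Take $M\ge nv$, and work on the event that every first-fold count in $W$ is at most $M$. There $|A'_e|\le M$, and always $n|\theta_e|\le M$. We claim that, except with probability $\exp(-x)$,
$$|A'|\le n|\theta|+C\sqrt{M\big(m\min(1,nv)+x\big)}. \tag{6}$$

If $nv\le1$, note that $|A'|^2$ is at most $M$ times the total first-fold count in $W$, and apply (5).

If $nv>1$, put $Z_e=(\xi'_e)^2\mathbf 1\{|\xi'_e|\le2M\}$. Bernstein's inequality gives $\Pr[Z_e>s]\le2\exp(-s/(5M))$ for all $s\ge0$, so $\mathbb E\exp(Z_e/(15M))\le2$. By independence and Markov's inequality, $\sum_eZ_e\le15M(m+x)$ except with probability $\exp(-x)$. On our event $\sum_eZ_e=|\xi'|^2$, which proves (6).

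Next write
$$\langle A',A''\rangle-n^2|\theta|^2=\langle n\theta,\xi'\rangle+\langle A',\xi''\rangle .$$
Apply Bernstein's inequality to both terms, conditioning on the first fold for the second. The summands are bounded by $2M$, and the variances by $nv\,n^2|\theta|^2$ and $nv|A'|^2$. Using (6), $nv\le M$ and the inequality of arithmetic and geometric means, we obtain
$$\big|\langle A',A''\rangle-n^2|\theta|^2\big|\le\tfrac12n^2|\theta|^2+C\Big(Mx+\sqrt{M\min(1,nv)\,mnvx}\Big),$$
with total failure probability at most $5\exp(-x)$.

Divide by $mn^2$. Taking $W$ to be the whole space, $v=1$ and $M=n$ gives (b). Taking $M=2nv+2y$ gives (c), because then $M\min(1,nv)\le4ynv$, and $x/(mn^2)\le\Psi_2(x)^2$. ∎

## 7 The Linear Instantiation

Let $\|Z\|_{\mathrm{sg},e}$ be the least $K$ with $E_e\exp(Z^2/K^2)\le2$.

**Assumption 7.1 (Linear models).** Every environment has $n$ training observations, hence $3n$ in all. Each $\mathcal G_j$ is a linear space of functions, of dimension $d_j\ge1$. For a known $B$, all $e$ and all $h\in\mathcal G_j$,
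$$\|h\|_{\mathrm{sg},e}\le B\|h\|_{L^2(\bar P)},\qquad\|Y-\bar h_j\|_{\mathrm{sg},e}\le B .$$

Define
$$\lambda_p(d)^2=\min\Big\{\frac dN,\ \sqrt{\frac dN}\;\Psi_p(d)\Big\}.$$
For $d\le N$, $\lambda_p(d)$ has the order of the second term in the table of Section 1.

**Theorem 7.2 (Attainable margins).** *Under Assumption 7.1, least squares with a suitable list gives*
$$\tau_j\le C_B\big(\gamma_j+\ell_j^{3/2}\lambda_p(d_j)\big).$$
*With the two-point list, the gate runs in polynomial time and $\tau_j\le C_B\big(\gamma_j+\ell_j^{3/2}\sqrt{d_j/N}\big)$.*

*Proof.* Drop $j$, let constants depend on $B$, and put $r=\sqrt{d/N}$ and $\lambda=\lambda_p(d)$. Since $\Psi_p(d)\ge r^2$, we have $\lambda\ge\min(r,r^{3/2})$. We may assume $\gamma\le1$ and $r\ell\le c$, because otherwise $\tau=1$ satisfies both bounds. In particular, $N$ is large.

**Least squares.** Let $\phi$ be a basis of $\mathcal G$ that is orthonormal in $L^2(\bar P)$. Let $\hat\Sigma$ and $\xi$ be the training averages of $\phi\phi^\top$ and $\phi\,(Y-\bar h)$. Their means are $\mathrm{Id}$ and $0$. Let $\mu_e=E_e\phi$, so that $|\mu_e|\le C$, and let $\hat\mu_e$ be its training estimate. With probability at least $1-\delta_j$,
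$$\|\hat\Sigma-\mathrm{Id}\|_{\rm op}+|\xi|\le Cr\sqrt\ell\le\tfrac12,\qquad\max_e|\mu_e^\top\xi|\le C\sqrt{\log(m/\delta_j)/N}\le C\gamma, \tag{7}$$
$$\big\|\big((\hat\mu_e-\mu_e)^\top a\big)_e\big\|_p\le C|a|\sqrt{\ell\,\Psi_p(d)/r}\qquad\text{for all }a\in\mathbb R^d. \tag{8}$$

These follow from standard facts (Vershynin, 2018, Sections 2.6–2.8 and 4.4). Products of sub-Gaussian variables are sub-exponential. An average of $N$ independent such products deviates from its mean by at most $C(\sqrt{x/N}+x/N)$, except with probability $2\exp(-x)$. A union bound over a $1/4$-net of the sphere, of size at most $9^d$, gives the first part of (7). A union bound over $e$ gives the second.

For (8), the vectors $\hat\mu_e-\mu_e$ are independent, centered and $C/\sqrt n$-sub-Gaussian. Nets in $\mathbb R^d$, and also in $\mathbb R^m$ when $p=2$, bound the left side by $C|a|\sqrt{(d+\ell)/n}$ for $p=\infty$ and by $C|a|\sqrt{(d+m+\ell)/N}$ for $p=2$. Now use $r\le1$ and $rm\le\sqrt{md}$.

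We have $\bar h-\hat h=a_0^\top\phi$ with $a_0=-\hat\Sigma^{-1}\xi$. Writing $\hat\Sigma^{-1}=\mathrm{Id}+(\hat\Sigma^{-1}-\mathrm{Id})$ and using (7),
$$|a_0|\le Cr\sqrt\ell,\qquad\max_e|\mu_e^\top a_0|\le C(\gamma+\ell r^2). \tag{9}$$
Set $\rho=C_2r\ell$ with $C_2$ large. Then $4/N\le\rho\le1$, provided $c$ is small.

**The two-point list.** Take $b=\rho$ and $D=1$. Sub-Gaussian tails and (9) give (L1), and (L2) is immediate. Also $\zeta\le\ell^{1/p}(\rho+\Psi_p(1+\ell))$. Here $\Psi_\infty(1+\ell)\le C\gamma$, because $\ell=\log(m/\delta_j)+\log n$, and $\Psi_2(1+\ell)\le C\ell r$. This proves the second bound. It also proves the first when $\Psi_p(d)\ge r$, since then $\lambda=r$.

**The long list.** Suppose $\Psi_p(d)<r$, so that $\lambda^2=r\Psi_p(d)$. Let $\mathcal K$ consist of the $h\in\mathcal G$ satisfying two conditions:

- the training root mean square of $h$ is at most $C_1r\sqrt\ell$;
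- the vector of its training means by environment has $\|\cdot\|_p$-norm at most $C_1(\gamma+\ell\lambda)$.

For large $C_1$, (7)–(9) show that $\bar h-\hat h\in\mathcal K$. By (7) and (8), every $h\in\mathcal K$ has $\|h\|_{L^2(\bar P)}\le Cr\sqrt\ell$ and $\|\mathbf Eh\|_p\le C(\gamma+\ell\lambda)$. Choosing $C_2$ after $C_1$, we also get $P_e(|h|>\rho/2)\le N^{-3}$.

Take a maximal $N^{-3}$-separated subset of $\mathcal K$ in training root mean square. For each member $h$, put both $h-2/N$ and $h+2/N$ in $\Lambda$, clipped to $[-\rho,\rho]$. A volume bound allows $D=Cd\ell$.

By Cauchy–Schwarz, clipping changes each mean by at most $C/N$. So (L2) holds with $b=\min\{\rho,C(\gamma+\ell\lambda)\}$. For the member $h$ nearest to $\bar h-\hat h$, sub-Gaussian tails show that
$$|h-(\bar h-\hat h)|\le1/N,\qquad|h|\le\rho/2,\qquad|Y-\bar h|<N$$
hold together with $P_e$-probability at least $1-1/N$. This gives (L1).

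Finally, $\rho^{3/2}\le C\ell^{3/2}\lambda$. Since $\Psi_p(D+\ell)\le C\ell\Psi_p(d)\le C\ell r$, also $\zeta\le C\ell^{3/2}\lambda$. Substitute these into (1). ∎

**Remark 7.3.** The halting condition involves only the dimensions below $k^\dagger$. For $p=2$, fixed models and $n=1$, the thresholds tend to zero as $m\to\infty$. The staircase is then consistent with three observations per environment.

## 8 Why No Smaller Margin Suffices

Consider the two models $\mathcal G_1=\operatorname{span}(X_0,\dots,X_{d-1})$ and $\mathcal G_2=\operatorname{span}(Z)$, on the rungs $\mathcal H_0=\mathcal G_1$ and $\mathcal H_1=\mathcal G_1+\mathcal G_2$. Call an instance *admissible* if it satisfies Richness and Assumptions 4.1, 4.2 and 7.1, with $B$ a sufficiently large universal constant. Put
$$\gamma^\circ_\infty=\sqrt{\log(m/\delta)/n},\qquad\gamma^\circ_2=\sqrt{\Psi_2(\log(1/\delta))}.$$

**Theorem 8.1 (Minimax lower bound).** *Let $\delta\le1/8$ and $d_0\le d\le N$, where $d_0$ is universal. Suppose some procedure returns $k^\dagger$ with probability at least $1-\delta$ on every admissible instance with $\Delta_p\ge\Delta$. Then*
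$$\Delta\ge c\min\Big\{1,\ \gamma_p^\circ+\frac{\lambda_p(d)}{\log N}\Big\}.$$

*Proof.* **The instances.** Let $q=d-1$, and let $\varphi$ be the standard normal density. Choose $\beta\in\mathbb R^q$, an odd function $\psi$ with $|\psi|\le1$, and a nonzero $\sigma\in\{-1,0,1\}^m$ with zero sum.

In environment $e$, draw independently $U\sim\mathcal N(0,\mathrm{Id}_q)$, standard normals $\xi,\xi'$, and $R$ with density $(1+\sigma_e\psi)\varphi$. With $s_1=2$ and $s_e=1$ otherwise, set
$$V=U^\top\beta+R,\quad X_0=\xi+s_e\xi',\quad X_i=X_0+U_i,\quad Y=X_0+2V,\quad Z=Y-\xi .$$
These laws have two causal readings.

- If $\psi=0$, regard $2R$ as the noise and $Z$ as a descendant of $Y$. Then $k^\dagger=0$. We call this a *null* instance.
- If $\psi\ne0$, regard $Y=Z+\xi$ as the mechanism and the $X_i$ as descendants. This is valid because $Z=s_e\xi'+2V$ is independent of $\xi$. Then $k^\dagger=1$.

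Every covariate has a second moment that varies with $e$, so Richness holds. The pooled residuals of the two models are $2R$ and $\xi$. Since $R$ has density at most $2\varphi$ and second moment one, Assumption 7.1 holds uniformly in $\beta$. Thus all these instances are admissible. Evaluating Definition 4.3 at $t=0$ gives
$$\Delta_p\ge\|\sigma\|_p\int_0^\infty\psi\varphi. \tag{10}$$
The data arise from $(U,V)$ by a known randomization, so it suffices to bound the power of tests based on $(U,V)$.

Form $\lfloor m/2\rfloor$ disjoint pairs of environments. For $p=2$, give each pair opposite signs, in a uniformly random order independently across pairs. A leftover environment gets zero. For $p=\infty$, take $\sigma=(1,-1,0,\dots,0)$. In both cases $\|\sigma\|_p\ge1/2$.

For an independent copy $\sigma'$, put $O=\langle\sigma,\sigma'\rangle/m$ and $K(y)=\log\mathbb E\exp(yO)$. For $p=\infty$, $K(y)=2y/m$. For $p=2$ and $y\ge0$, $K(y)=\lfloor m/2\rfloor\log\cosh(2y/m)\le\min(y,y^2/m)$. In both cases $K$ is convex and increasing on $[0,\infty)$, and
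$$K\big(\tfrac12N\Psi_p(x)\big)\le x. \tag{11}$$

**The sampling term.** Take $\beta=0$ and $\psi=a\operatorname{sign}$, so that $\Delta_p\ge a/4$. The chi-square divergence of the mixture over $\sigma$ from the null satisfies
$$1+\chi^2=\mathbb E\prod_e(1+a^2\sigma_e\sigma'_e)^{3n}\le\mathbb E\exp(3Na^2O).$$
By Cauchy–Schwarz, a test with both errors at most $\delta$ requires $1-2\delta\le\sqrt{\delta\chi^2}$. Hence it requires $\chi^2\ge9/(16\delta)$.

For $p=2$, take $a^2=\min\{1,\Psi_2(\frac12\log\frac1\delta)/6\}$. Then (11) gives $\chi^2\le\delta^{-1/2}$, which is too small.

For $p=\infty$, in this step only, choose the nonzero pair uniformly among the pairs. Take $a^2=\min\{1,\log(m/\delta)/(24n)\}$. Since $m/\delta\ge16$,
$$\chi^2\le\frac3m\exp(6na^2)\le\frac3{8\delta},$$
which is again too small. Thus $\Delta\ge c\min(1,\gamma_p^\circ)$.

**The dimension term.** Let $T=8N\lceil\log(40N)\rceil$ and draw $\beta\sim\mathcal N(0,\mathrm{Id}/T)$. Draw $T$ independent standard Gaussian pairs $(U_i,R_i)\in\mathbb R^q\times\mathbb R$, where $i$ now indexes observations. Put $V_i=U_i^\top\beta+R_i$, and give observation $i$ the label $e_i=e$ with probability
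$$\big(1+\sigma_e\psi(R_i)\big)/m. \tag{12}$$

The labels are marginally uniform. Given $\beta$, $\sigma$ and the labels, the observations are independent draws from their environments. By Chernoff's bound, all environments receive at least $3n$ observations, except with probability $m\exp(-T/(8m))\le1/40$. So the assumed procedure distinguishes $\psi=0$ from any $\psi$ of margin at least $\Delta$, with both errors at most $1/8+1/40$.

The unlabelled data $\mathcal D=(U_i,V_i)_{i\le T}$ have the same law under both hypotheses. Let $\mathbf U$ have rows $U_i^\top$. Given $\mathcal D$, the vector $\beta$ is Gaussian with covariance
$$\Sigma=(\mathbf U^\top\mathbf U+T\,\mathrm{Id})^{-1}.$$
For $S\subseteq\{1,\dots,T\}$, put $M_S=\mathbb E[\prod_{i\in S}\psi(R_i)\mid\mathcal D]$. Expanding the product of the factors (12), the likelihood ratio is $\sum_SM_S\,\mathbb E_\sigma\prod_{i\in S}\sigma_{e_i}$. Since every $\sigma$ sums to zero, distinct terms are orthogonal under the null. Therefore
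$$\chi^2=\sum_{S\ne\varnothing}\mathbb E[O^{|S|}]\ \mathbb E[M_S^2], \tag{13}$$
and all moments of $O$ are nonnegative.

Put $v=q/(40T)$, and let $\psi_v$ be the convolution of $\psi$ with $\mathcal N(0,v)$. Let $\alpha_0$ be the second moment of $\psi$ under $\mathcal N(0,1)$, and $\alpha_1$ that of $\psi_v$ under $\mathcal N(0,1-v)$. We claim that
$$\mathbb E[M_S^2]\le\alpha_1^{|S|}+2\exp(-q/32)(3\alpha_0)^{|S|}. \tag{14}$$
Jensen's inequality always gives $\mathbb E[M_S^2\mid\mathbf U]\le\alpha_0^{|S|}$. This proves (14) when $|S|>q/16$.

Let $|S|\le q/16$. For a $k\times l$ standard Gaussian matrix with $k\ge l$, each of the bounds $s_{\max}\le\sqrt k+\sqrt l+y$ and $s_{\min}\ge\sqrt k-\sqrt l-y$ on the singular values fails with probability at most $\exp(-y^2/2)$ (Davidson and Szarek, 2001). So, except with probability $2\exp(-q/32)$,
$$\|\mathbf U\|_{\rm op}\le3\sqrt T\qquad\text{and}\qquad\mathbf U_S\mathbf U_S^\top\succeq(q/4)\,\mathrm{Id}.$$

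Fix such a $\mathbf U$. Then $\Sigma\succeq\mathrm{Id}/(10T)$, and $\operatorname{Cov}(R_S\mid\mathcal D)=\mathbf U_S\Sigma\mathbf U_S^\top\succeq v\,\mathrm{Id}$. We can therefore realize $R_S=W+\sqrt v\,W'$ with jointly Gaussian terms, where $W'$ is standard normal and independent of $(W,\mathcal D)$. As $R_S$ is standard normal, $W\sim\mathcal N(0,(1-v)\mathrm{Id})$.

Now $M_S=\mathbb E[\prod_{i\in S}\psi_v(W_i)\mid\mathcal D]$, and Jensen's inequality gives $\mathbb E[M_S^2\mid\mathbf U]\le\alpha_1^{|S|}$. Using the bound $\alpha_0^{|S|}$ for the remaining $\mathbf U$ proves (14). Since $\binom Tk\le T^k/k!$, (13) and (14) yield
$$\chi^2\le\exp K(T\alpha_1)-1+2\exp\big(K(3T\alpha_0)-q/32\big). \tag{15}$$

It remains to choose a perturbation that this smoothing nearly erases. Take
$$\psi(y)=a\int_1^2\sin(\omega y/w)\,d\omega,\qquad w^2=\frac v{\log q},\qquad a^2=\min\Big\{1,\frac{N\Psi_p(q)}{12000\,Tw}\Big\}.$$
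Plancherel's identity gives $\int\psi^2=\pi a^2w$ and $\int\psi_v^2\le\pi a^2w\exp(-v/w^2)=\pi a^2w/q$. Both Gaussian densities above are at most $1/2$. Hence $\alpha_0\le2a^2w$ and $\alpha_1\le2a^2w/q$.

By (11), $K(6Ta^2w)\le q/1000$. By convexity and $K(0)=0$, $K(T\alpha_1)\le1/3000$. So (15) gives $\chi^2\le1/100$ for large $q$. The total variation distance is then at most $1/20$, and the test described above cannot exist.

Finally, two integrations by parts give, for $\omega\ge4$,
$$\int_0^\infty\sin(\omega y)\varphi(y)\,dy\ \ge\ \frac{\varphi(0)}\omega-\frac{2\varphi(1)}{\omega^2}\ \ge\ \frac1{4\omega}. \tag{16}$$
As $w\le1/4$, (10) shows that these instances have margin at least $aw/16$. Hence $\Delta>aw/16$. Since $w\ge c\sqrt{d/N}/\log N$ and $T\le CN\log N$, we have $aw\ge c\lambda_p(d)/\log N$. ∎

**Remark 8.2.** Up to logarithms, Fokoué's dimension-free KS margin is thus attainable exactly when $d\lesssim\max\{m,N^{1/3}\}$. The lower bound also holds with one fit per rung. Take $\mathcal H_1=\mathcal G_1\cup\mathcal G_2$; its pooled fit is $Z$, because the two risks are $4$ and $1$.

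## 9 The Price of Polynomial Time

The long list has exponentially many members. The following assumption implies that no fast substitute exists. As usual for this problem, we ignore the precision of real arithmetic.

**Assumption 9.1 (Continuous learning with errors).** Let $s$ be a hidden uniform unit vector in $\mathbb R^\nu$. Consider polynomially many i.i.d. pairs $(U_i,\Theta_i)$ with $U_i\sim\mathcal N(0,\mathrm{Id}_\nu)$. No polynomial-time algorithm distinguishes, with constant advantage for all large $\nu$, between
$$\Theta_i=\sqrt{8\pi\nu}\;U_i^\top s+\xi_i\pmod{2\pi},\qquad\xi_i\sim\mathcal N(0,1)\text{ independent},$$
and phases $\Theta_i$ that are uniform and independent of the $U_i$.

In the normalization of Bruna et al. (2021), the frequency is $2\sqrt\nu$ and the noise width is $(2\pi)^{-1/2}$. They show that such a distinguisher would give a polynomial-time quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

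**Theorem 9.2 (Computational lower bound).** *Fix $\eta\in(0,1)$. Let $m,n$ be efficiently computable functions of $d$, with $d\le N\le d^{O(1)}$. Under Assumption 9.1, no polynomial-time procedure returns $k^\dagger$ with probability at least $7/8$, for all large $d$, on every admissible instance with $\Delta_p\ge\sqrt{d^{1-\eta}/N}$.*

*Proof.* Given $\nu$, take $d=\lceil\nu^{2/\eta}\rceil$, and define $q$ and $T$ as in Section 8. Request $T$ pairs. Pad each $U_i$ with independent normals to dimension $q$, and apply one uniformly random rotation. The secret $s$ is now uniform on the unit sphere of $\mathbb R^q$ and independent of $\mathbf U$.

Generate $\beta$ and the $V_i$ as in Section 8, and compute the posterior $\mathcal N(\mu,\Sigma)$ of $\beta$ given $\mathcal D$. Abort unless $\Sigma\succeq\mathrm{Id}/(10T)$; the probability of aborting is $o(1)$. Set
$$\kappa^2=\frac1{2000\,T},\qquad w=\kappa\sqrt{\frac q{8\pi\nu}},$$
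and draw $\beta_0\sim\mathcal N(\mu,\Sigma-\kappa^2\mathrm{Id})$. Fix $\sigma$ with opposite signs on every pair of environments. Give observation $i$ the label $e$ with probability
$$\frac1m\Big[1+\sigma_e\sin\Big(\frac{V_i-U_i^\top\beta_0}w-\Theta_i\Big)\Big].$$

If the phases are uniform, the labels are uniform and independent of $\mathcal D$. We have then simulated a mixture of null instances.

Otherwise put $\beta^*=\beta_0+\kappa\sqrt q\,s$. Modulo $2\pi$, the argument of the sine is $(V_i-U_i^\top\beta^*)/w-\xi_i$. Averaging over $\xi_i$ gives the labelling rule (12), with coefficient vector $\beta^*$ and
$$\psi(y)=\exp(-1/2)\sin(y/w).$$

If $\sqrt q$ in $\beta^*$ were replaced by an independent chi variable $\chi_q$, then $\beta^*$ would have exactly the posterior law given $\mathcal D$. We have $\mathbb E|\chi_q-\sqrt q|\le\sqrt2$ and $\Sigma-\kappa^2\mathrm{Id}\succeq\mathrm{Id}/(20T)$. By Pinsker's inequality for Gaussian shifts, the replacement changes the law by at most $\frac12\kappa\sqrt2\sqrt{20T}<1/10$ in total variation.

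The labelled data are thus within $1/10+o(1)$ of a mixture of instances with $k^\dagger=1$. By (10) and (16), their margin is at least $w/14$, which exceeds $\sqrt{d^{1-\eta}/N}$ for large $d$.

Run the procedure on the first $3n$ observations of each environment. It distinguishes the two cases with advantage at least $1-2(\frac18+\frac1{40})-\frac1{10}-o(1)>\frac12$. This contradicts Assumption 9.1. ∎

The two-point list of Theorem 7.2 matches this bound up to logarithms and an arbitrarily small power of $d$.

## 10 Conclusion

Halting on the causal rung is governed by a margin, which Richness does not guarantee. For linear models, Theorems 6.1, 7.2 and 8.1 identify the smallest usable margin as $\gamma_p^\circ+\lambda_p(d)$, up to logarithms. With two environments, the corresponding sample size is $\Delta^{-2}+d\Delta^{-4/3}$, while polynomial time requires essentially $d\Delta^{-2}$ under Assumption 9.1. With three observations per environment and a mean-square margin, the number of environments needed is $\Delta^{-4}+d\Delta^{-2}$, again up to logarithms.

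Three questions remain. First, the logarithmic gaps between our bounds are open. Second, the thresholds use known bounds on the noise and the learner, and a data-driven calibration would be preferable. Third, our hard instances place descendants of $Y$ on the lower rung. If such confounded predictors are known to be absent, our upper bounds still hold, but we do not claim that they remain optimal.
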